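\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb E}
\newcommand{\PB}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\gS}{\mathcal S}
\newcommand{\gG}{\mathcal G}
\newcommand{\mumin}{\mu_{\min}}
\newcommand{\hit}{\mathfrak h_\star}
\newcommand{\ret}{\mathfrak g}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tO}{\widetilde O}
\newcommand{\tw}{\widetilde\omega}
\newcommand{\ph}{\operatorname{ph}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Oscillating Step Sizes and Minimax Rates for\\ TD Learning on Periodic Chains}
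\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many transitions the last iterate of on-policy tabular
temporal-difference (TD) learning needs on a periodic Markov chain.
Let $H$ be the effective horizon, $\mumin$ the smallest stationary
probability, and $\hit$ the maximal reverse hitting time, and suppose that
all return times are multiples of $m$. The known guarantee for sup-norm
accuracy $\varepsilon\le1$ is $\tO(H^3/(\mumin\varepsilon^2)+\hit)$ for
every $m$. We show that the minimax transition count is
\[
 \widetilde\Theta\left(\frac{H^3}{\min\{m,H\}\,\mumin\varepsilon^2}+\hit\right).
\]
The ordinary TD recursion attains it with a deterministic step-size sequence
that oscillates along the ruler sequence. For $m\gg\sqrt H$, oscillation is
necessary: with the best nonincreasing sequence, the factor $\min\{m,H\}$
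becomes $\min\{m,\sqrt H\}$. Constant and time-uniform sequences gain
nothing from the period. For long periods, the optimal horizon exponents of
these three kinds of schedules are therefore $2$, $5/2$, and $3$. The upper
and lower bounds match up to logarithms on explicit parameter classes.
The upper bounds rest on a self-duality: the weights that TD learning gives
to its samples satisfy a TD recursion along the reversed trajectory.
A version with random state-dependent steps applies to every irreducible
chain and replaces $H/\mumin$ in the known guarantee by at most
$\min\{H/\mumin,\,H+\hit\}$.
\end{abstract}

\section{Introduction}

Temporal-difference (TD) learning evaluates a policy from a stream of
transitions, correcting one entry of a value table at a time
\citep{sutton1988}. Once the data are given, the only design choice in its
basic form is the sequence of step sizes.

For a single Markov trajectory, \citet{peng2026td} recently proved that a
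constant or decreasing sequence achieves sup-norm accuracy $\varepsilon\le1$
after
\begin{equation}\label{eq:known}
 \tO\left(\frac{H^3}{\mumin\varepsilon^2}+\hit\right)
\end{equation}
on-policy transitions. Here $H=(1-\gamma)^{-1}$, $\mumin$ is the smallest
stationary probability, $\hit$ is the maximal hitting time of the reversed
chain, and $\tO$ hides logarithmic factors. Since no mixing time appears,
the result covers periodic chains. Seasonal inventory models are its
motivating example, and episodic tasks of fixed length are another.
The matching lower bound, however, uses an aperiodic chain that stays in one
state for about $H$ steps. A chain of period $m$ can return to a state only
about $H/m$ times within the horizon. This suggests a question:
\emph{is TD learning still minimax optimal on the periodic chains that
\eqref{eq:known} admits?}

The answer depends on the shape of the step-size sequence. The minimax
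count is
\begin{equation}\label{eq:new}
 \widetilde\Theta\left(\frac{H^3}{\min\{m,H\}\,\mumin\varepsilon^2}+\hit\right),
\end{equation}
and the last iterate attains it with a deterministic sequence taking only
three values. The best nonincreasing sequence attains \eqref{eq:new} with
$\min\{m,\sqrt H\}$ in place of $\min\{m,H\}$, and no nonincreasing
sequence does better. A constant sequence cannot improve on
\eqref{eq:known} at any period. Neither can a sequence that maintains a
$t^{-1/2}$ error bound over a long range of times.
Table~\ref{table:rates} collects these rates.

A heuristic explains the exponent $5/2$. On a long cycle, a noisy
transition must be averaged over about $n=H^2/\varepsilon^2$ laps.
Information crosses one edge in about $1/\eta$ laps, and after $k$ edges its
arrival time is spread over about $\sqrt k/\eta$ laps. The $k$th edge from
the output can thus be crossed with $\eta\approx\sqrt k/n$, but no faster.
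Crossing $H$ edges then takes $\sum_{k\le H}n/\sqrt k\approx n\sqrt H$
laps. Oscillating steps avoid this cost. A few phases average slowly, the
phases between them relay information quickly, and each phase is frozen once
it has been averaged.

The analysis must show that every sample receives a small weight even
though most steps are large. We prove that the sample weights follow a TD
recursion in reverse time, so they obey a pathwise maximum principle.
Pairing each visit with the previous exit from the same state then turns the
accumulated noise into an exact martingale, up to a remainder controlled by
an entropy inequality. The hitting-time cost remains additive.

\subsection{Related work}

\paragraph{Comparison with existing guarantees.}
The closest work is \citet{peng2026td}, which extends the cubic rate of
synchronous TD learning \citep{li2024} to a single trajectory and also
treats off-policy data. Its methods have since been applied to Q-learning
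\citep{peng2026q} and to categorical distributional TD learning
\citep{kaya2026}. These results allow periodic chains, but their stated
rates do not improve with the period. Our bound reduces the statistical term
in \eqref{eq:known} by the factor $\min\{m,H\}$.

\begin{table}[t]
\centering\small
\caption{Optimal coefficient of $1/(\mumin\varepsilon^2)$, up to logarithms,
when all return times are multiples of $m$. The first four rows concern the
last iterate of TD learning. Section~\ref{sec:lower} gives the parameter
ranges and the meaning of time-uniform.}
\label{table:rates}
\begin{tabular}{@{}lllll@{}}
\toprule
Step sizes & Coefficient & For $m\ge H$ & Upper bound & Lower bound\\
\midrule
Constant & $H^3$ & $H^3$ & \citet{peng2026td} & Theorem~\ref{thm:schedules}(ii)\\
Time-uniform & $H^3$ & $H^3$ & \citet{peng2026td} & Theorem~\ref{thm:schedules}(iii)\\
Nonincreasing & $H^3/\min\{m,\sqrt H\}$ & $H^{5/2}$ & Theorem~\ref{thm:monotone} & Corollary~\ref{cor:rates}\\
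Any deterministic & $H^3/\min\{m,H\}$ & $H^2$ & Theorem~\ref{thm:ruler} & Theorem~\ref{thm:minimax}\\
\midrule
Any estimator & $H^3/\min\{m,H\}$ & $H^2$ & Theorem~\ref{thm:ruler} & Theorem~\ref{thm:minimax}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Other estimators.}
For episodic problems, \citet{yin2020} show that a model-based estimator
of the initial value has mean-square error of order $H^2/n$ from $n$
episodes, with coverage parameters fixed. The exponent $2$ is therefore
expected for long periods. Our question is whether the TD recursion reaches
it. Instance-dependent guarantees for averaged or variance-reduced iterates
appear in \citet{khamaru2021} and \citet{mou2024}, under generative sampling
and mixing assumptions, respectively. The loop estimator of \citet{dai2021}
has a statistical term proportional to a hitting time.

\paragraph{Step-size schedules.}
For least squares, \citet{ge2019} show that geometric decay brings the last
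iterate within logarithmic factors of the minimax rate, and that anytime
schedules can be much worse. Theorem~\ref{thm:monotone} uses this step-decay
schedule. For TD learning, we show that it is optimal among nonincreasing
schedules and yet loses a factor $\sqrt H$. Steps indexed by the ruler
sequence also accelerate deterministic gradient descent
\citep{altschuler2025}; here they reduce statistical error. The order in
which we freeze phases resembles nested dissection \citep{george1973}, and
our random levels are those of a skip list \citep{pugh1990}.

\paragraph{Reverse-time analysis.}
We take from \citet{peng2026td} the reverse weights, their particle
interpretation, and the idea of bounding a time integral by hitting-time
potentials. The anchored Poisson solution of that paper is the conditional
mean of a last-exit innovation. We work with the last exits themselves.
Their stationary law is classical \citep{anantharam1989,aldous1990}, and our
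derivation follows the unicycle argument for rotor walks
\citep{holroyd2008,chan2021}. We also use the return-variance equation
\citep{sobel1982,azar2013}, telescoping of potentials along a trajectory
\citep{schapire1996}, and a truncation argument in the style of
\citet{nash1958}.

\subsection{Contributions}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item We identify the minimax rate \eqref{eq:new} and attain it by
last-iterate TD learning, with an additive hitting time.
\item We find the optimal rates of nonincreasing, constant, and time-uniform
step sizes. Both monotonicity and time-uniformity cost a polynomial factor
in the horizon.
\item We extend the oscillating rule to all irreducible chains, where the
diagonal of the successor representation takes over the role of the period.
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:setup} defines the model, and Section~\ref{sec:results}
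states the upper bounds. They are proved in Sections~\ref{sec:reverse}
and~\ref{sec:mass}. Section~\ref{sec:extension} treats general chains, and
Section~\ref{sec:lower} contains the lower bounds. The appendix derives the
law of the last exits.

\section{Problem Formulation}\label{sec:setup}

\subsection{Markov reward process}
Let $\gS$ be a set of $d$ states. The data are generated by the policy being
evaluated: given the past, $(R_t,S_{t+1})$ has law $\mathcal P(\cdot\mid S_t)$
on $[0,1]\times\gS$. The reward may depend on the next state, and $S_0$ has
an arbitrary law. A \emph{transition} is a triple $(y,r,x)$ consisting of a
source, a reward, and a successor. For $\gamma\in(0,1)$, put
$H=(1-\gamma)^{-1}$ and
\[
 V(s)=\E_s\sum_{t\ge0}\gamma^tR_t,\qquad
 \beta(y,r,x)=r+\gamma V(x)-V(y).
\]
A function of a transition is \emph{centered} if it has mean zero under
$\mathcal P(\cdot\mid y)$ for every source $y$. The innovation $\beta$ is
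centered and satisfies $|\beta|\le H$. When $x=y$, it satisfies
$|\beta|\le1$.

\subsection{Hitting times and cyclic chains}
The transition matrix $P$ is irreducible throughout. Its stationary law is
$\mu$, and $\mumin=\min_s\mu(s)\le1/d$. Let $h_i(x)$ be the expected time to
hit $i$ from $x$ under the reverse kernel
$P^\star(x,y)=\mu(y)P(y,x)/\mu(x)$, with $h_i(i)=0$, and let
$\hit=\max_{i,x}h_i(x)$. First-step analysis and Kac's return-time formula
give
\begin{equation}\label{eq:hitting}
 (P^\star h_i)(x)=h_i(x)-1+\ind\{x=i\}/\mu(i).
\end{equation}

The chain is \emph{$m$-cyclic} if its period is a multiple of $m$.
Equivalently, there is a phase map $\ph:\gS\to\{0,\dots,m-1\}$ that
increases by one modulo $m$ at every transition. Every chain is $1$-cyclic.
In an $m$-cyclic chain, the discounted number of visits to any state is at
most $H_m=(1-\gamma^m)^{-1}$. Since
$1-e^{-m/H}\le1-\gamma^m\le\min\{1,m/H\}$,
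\begin{equation}\label{eq:Hm}
 \frac{H}{\min\{m,H\}}\le H_m\le\frac{2H}{\min\{m,H\}}.
\end{equation}

\subsection{TD learning and its sample weights}
Given $V_0\in[0,H]^d$ and steps $\eta_t\in[0,1]$, TD learning performs
\begin{equation}\label{eq:td}
 V_{t+1}=V_t+\eta_t\bigl(R_t+\gamma V_t(S_{t+1})-V_t(S_t)\bigr)e_{S_t},
\end{equation}
where $e_s$ is a coordinate vector. Fix a terminal time $T$ and a state $s$.
Read the trajectory backward by setting $X_n=S_{T-n}$ and
$\omega_n=(X_{n+1},R_{T-n-1},X_n)$. Starting from $p_0=e_s$, define
\begin{equation}\label{eq:weights}
 w_n=\eta_{T-n-1}\,p_n(X_{n+1}),\qquad
 p_{n+1}=p_n+w_n(\gamma e_{X_n}-e_{X_{n+1}}).
\end{equation}
These quantities are nonnegative, and $\norm{p_n}_1$ is nonincreasing.
By \eqref{eq:td},
$p_n^\top(V_{T-n}-V)=p_{n+1}^\top(V_{T-n-1}-V)+w_n\beta(\omega_n)$. Hence
\begin{equation}\label{eq:error}
 V_T(s)-V(s)=p_T^\top(V_0-V)+\sum_{n<T}w_n\beta(\omega_n).
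\end{equation}
We call $w_n$ the \emph{weight} of the sample $\omega_n$. For every
$F:\gS\to\mathbb R$, \eqref{eq:weights} also gives
\begin{equation}\label{eq:budget}
 \sum_{n<N}w_n\bigl(F(X_{n+1})-\gamma F(X_n)\bigr)=(p_0-p_N)^\top F,
 \qquad\text{so that}\qquad \sum_{n<N}w_n\le H\norm{p_0}_1 .
\end{equation}

\section{Main Results}\label{sec:results}

Our schedules consist of $J+1$ stages of $N$ transitions each. Thus
$T=(J+1)N$, and time $t$ belongs to stage $j(t)=J-\lfloor t/N\rfloor$.
Stage $J$ is run first and stage $0$ last. We always have $K:=2^J\le H$.
For $0<\varepsilon\le1$ and $0<\delta<1$, choose
\begin{equation}\label{eq:parameters}
 L\ge\log\frac{10H(N+1)}{\varepsilon\delta\mumin^2},\qquad
 \alpha=\frac{\varepsilon^2}{2^{14}H^2L^3}.
\end{equation}
The symbols $C_0,C_1,C_2$, and $c$ denote positive universal constants.

\subsection{Oscillating step sizes}
Let $\ell_t$ be the largest $\ell\le J$ such that $2^\ell$ divides
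$t\bmod m$. For $m=8$ and $J=3$, these levels repeat the ruler pattern
$3,0,1,0,2,0,1,0$. The \emph{ruler schedule} is
\begin{equation}\label{eq:ruler}
 \eta_t=\begin{cases}
 K\alpha,&\ell_t<j(t),\\
 \alpha,&\ell_t=j(t),\\
 0,&\ell_t>j(t).
 \end{cases}
\end{equation}

\begin{theorem}[Last-iterate TD learning with the ruler schedule]\label{thm:ruler}
Let the chain be $m$-cyclic, and let $K$ be the largest power of two not
exceeding $\min\{m,H\}$. If
\begin{equation}\label{eq:length}
 N\ge C_0L\left(\frac{H}{K\alpha\mumin}+\hit\right),
\end{equation}
then \eqref{eq:td} with the steps \eqref{eq:ruler} satisfies
$\norm{V_T-V}_\infty\le\varepsilon$ with probability at least $1-\delta$,
for every initial law. It therefore suffices to observe
\[
 \tO\left(\frac{H^3}{\min\{m,H\}\,\mumin\varepsilon^2}+\hit\right)
 \quad\text{transitions.}
\]
\end{theorem}

The schedule is fixed before any data are seen. It uses $m$ but not the
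phase map. A lower bound on $\mumin$ and an upper bound on $\hit$ suffice
to choose $N$ and $L$.

\subsection{Nonincreasing step sizes}

\begin{theorem}[Last-iterate TD learning with step decay]\label{thm:monotone}
Let the chain be $m$-cyclic, and let $K$ be the largest power of two not
exceeding $\min\{m,\sqrt H\}$. If \eqref{eq:length} holds, then
\eqref{eq:td} with $\eta_t=2^{j(t)}\alpha$ satisfies
$\norm{V_T-V}_\infty\le\varepsilon$ with probability at least $1-\delta$,
for every initial law. It therefore suffices to observe
\[
 \tO\left(\frac{H^3}{\min\{m,\sqrt H\}\,\mumin\varepsilon^2}+\hit\right)
 \quad\text{transitions.}
\]
\end{theorem}

For $m=1$, both schedules are constant and both theorems recover
\eqref{eq:known}. Corollary~\ref{cor:rates} shows that
Theorem~\ref{thm:ruler} is optimal among all estimators and that
Theorem~\ref{thm:monotone} is optimal among nonincreasing schedules, up to
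logarithms.

\section{Reverse-Time Analysis}\label{sec:reverse}

We analyze one stage of length $N$ in which the step is a function of the
current state:
\begin{equation}\label{eq:stage}
 \eta_t=a(S_t),\qquad 0\le a(i)\le\bar a\le\frac1{2H}.
\end{equation}
Shift the reverse index so that the stage begins at $n=0$. Then $p_0$ is a
nonnegative vector with $\norm{p_0}_1\le1$, determined by the later part of
the forward trajectory. Our goal is a noise bound whose leading term
depends on the largest sample weight, which may be far smaller than
$\bar a$.

\subsection{The sample weights satisfy a TD recursion}
Rescale the mass at the current state by defining
\begin{equation}\label{eq:z}
 q_n(i)=\frac{p_n(i)}{1-a(i)\ind\{i=X_n\}},\qquad z_n(i)=a(i)q_n(i),
\end{equation}
and put $v_n=z_n(X_n)$ and $u_n=\gamma z_n(X_{n+1})$. Note that
$p_n\le q_n\le2p_n$ and $z_n\le p_n$.

\begin{lemma}[Self-duality]\label{lem:duality}
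On every trajectory,
\begin{equation}\label{eq:duality}
 z_{n+1}=z_n+a(X_n)\bigl(\gamma z_n(X_{n+1})-z_n(X_n)\bigr)e_{X_n}.
\end{equation}
In particular, $\norm{z_n}_\infty$ is nonincreasing. Moreover,
\begin{equation}\label{eq:uvw}
 v_{n+1}=w_n+a(X_n)u_n\ind\{X_{n+1}=X_n\},\qquad u_n\le v_{n+1}\le2w_n,
\end{equation}
and consequently $\sum_{n<N}u_n\le2H\norm{p_0}_1$ and
$\sum_{n<N}v_n\le3H\norm{p_0}_1$.
\end{lemma}

\begin{proof}
Write $x=X_n$ and $y=X_{n+1}$. If $x\ne y$, then $w_n=z_n(y)$ and
$p_{n+1}(y)=(1-a(y))p_n(y)$. Thus $q_{n+1}(y)=q_n(y)$ and $v_{n+1}=w_n$.
Also,
\[
 q_{n+1}(x)=p_n(x)+\gamma w_n=(1-a(x))q_n(x)+\gamma z_n(y).
\]
If $x=y$, then $w_n=(1-a(x))z_n(x)$, and both $p_n(x)$ and $q_n(x)$ are
multiplied by $1-a(x)+\gamma a(x)$. In each case \eqref{eq:duality} and
\eqref{eq:uvw} follow. The updated coordinate in \eqref{eq:duality} is a
convex combination of $z_n(x)$ and $\gamma z_n(y)$, which proves the maximum
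principle. The two sums are bounded using \eqref{eq:budget},
\eqref{eq:uvw}, and $v_0\le\norm{p_0}_1$.
\end{proof}

Equation~\eqref{eq:duality} is TD learning with zero rewards along the
reversed trajectory. Besides the maximum principle, it implies that
consecutive samples have nearly equal weights, in the following sense.

\begin{lemma}[Entropy inequality]\label{lem:entropy}
On every trajectory,
\[
 \sum_{n<N}\frac{(u_n-v_n)^2}{u_n+v_n+1/N}\le8\log(1+N).
\]
\end{lemma}

\begin{proof}
The function $\phi(z)=z\log(1+Nz)$ is nonnegative and increasing on
$[0,\infty)$, and $\phi''(z)\ge1/(z+1/N)$. Put
$\mathcal E_n=\sum_{i:a(i)>0}\phi(z_n(i))/a(i)$. If $a=a(X_n)>0$, then
convexity and $a\le1/2$ give
\[
 \mathcal E_{n+1}-\mathcal E_n
 =\frac{\phi(v_n+a(u_n-v_n))-\phi(v_n)}{a}
 \le2\phi\Bigl(\frac{u_n+v_n}2\Bigr)-2\phi(v_n).
\]
The resulting bound also holds when $a(X_n)=0$, since then
$\mathcal E_{n+1}=\mathcal E_n$ and $v_n=0$. The lower bound on $\phi''$
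now yields
\[
 \mathcal E_{n+1}-\mathcal E_n
 \le\phi(u_n)-\phi(v_n)-\frac{(u_n-v_n)^2}{4(u_n+v_n+1/N)}.
\]
Since $\phi(u_n)\le\phi(v_{n+1})$, the first two terms on the right sum to
at most $\phi(v_N)\le\mathcal E_N$. Finally,
$\mathcal E_0=\sum_iq_0(i)\log(1+Nz_0(i))\le2\log(1+N)$.
\end{proof}

\subsection{A martingale built from last exits}
Start the chain in stationarity. Let $\rho_n(i)$ be the last transition out
of $i$ before the forward time at which $X_n$ is observed. States that have
not yet been left are assigned auxiliary initial transitions. By definition,
\begin{equation}\label{eq:rho}
 \rho_n(X_{n+1})=\omega_n,\qquad
 \rho_n(i)=\rho_{n+1}(i)\quad\text{for }i\ne X_{n+1}.
\end{equation}
Write $\tw_n=\rho_n(X_n)$ for the previous exit from the current state.
Let $\gG_n$ be generated by $X_n$, the forward trajectory after it, and
$(\rho_n(i))_{i\ne X_n}$. By \eqref{eq:rho}, all of $\rho_n$ is
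$\gG_{n+1}$-measurable, so $(\gG_n)$ is a filtration. The variables $p_n$,
$z_n$, and $v_n$ are $\gG_n$-measurable.

\begin{lemma}[The previous exit is a fresh sample]\label{lem:exit}
The auxiliary transitions can be chosen so that, conditionally on $\gG_n$,
$\tw_n$ is a transition from $X_n$ with law $\mathcal P(\cdot\mid X_n)$.
\end{lemma}

The proof is in Appendix~\ref{app:exit}. It follows that
$\sum_nv_nf(\tw_n)$ is a martingale for every bounded centered $f$. The next
lemma compares this sum with the weighted sum in \eqref{eq:error}.

\begin{lemma}[Exchanging a sample for the previous exit]\label{lem:exchange}
For any bounded $f$, put $\Gamma_n=\sum_{i\ne X_n}z_n(i)f(\rho_n(i))$. Then
$|\Gamma_n|\le\bar a\norm f_\infty\norm{p_0}_1$, and
\begin{equation}\label{eq:exchange}
\begin{split}
 \sum_{n<N}w_nf(\omega_n)-\sum_{n<N}v_nf(\tw_n)
 ={}&\Gamma_0-\Gamma_N+\sum_{n<N}a(X_n)(u_n-v_n)f(\tw_n)\\
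 &-\sum_{n<N}a(X_n)u_n\ind\{X_{n+1}=X_n\}f(\omega_n).
\end{split}
\end{equation}
The absolute value of this difference is at most
$5\norm f_\infty\norm{p_0}_1$.
\end{lemma}

\begin{proof}
The bound on $\Gamma_n$ holds because $z_n(i)=a(i)p_n(i)$ for $i\ne X_n$.
Evaluate $\sum_iz_{n+1}(i)f(\rho_n(i))$ in two ways. By \eqref{eq:rho}, it
equals $\Gamma_{n+1}+v_{n+1}f(\omega_n)$. By \eqref{eq:duality}, it equals
$\Gamma_n+\{v_n+a(X_n)(u_n-v_n)\}f(\tw_n)$. Summing over $n$ and using
\eqref{eq:uvw} proves \eqref{eq:exchange}. By Lemma~\ref{lem:duality}, its
right side is at most $\bar a(2+7H)\norm f_\infty\norm{p_0}_1$ in absolute
value, and $\bar a(2+7H)\le5$.
\end{proof}

\subsection{Concentration on one stage}
We use the following form of Freedman's inequality \citep{freedman1975}.
If a martingale $M$ starts at zero, has increments bounded by $b$, and has
predictable variation $\langle M\rangle$, then for all $\sigma,L>0$,
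\begin{equation}\label{eq:freedman}
 \PB\bigl(M_N>\sigma\sqrt{2L}+\tfrac23bL,\ \langle M\rangle_N\le\sigma^2\bigr)\le e^{-L}.
\end{equation}

\begin{proposition}[Noise in one stage]\label{prop:noise}
Let $L\ge\max\{1,\log(1+N)\}$ and $0<\bar z\le1/(HL)$. In stationarity,
\[
 \PB\Bigl(\norm{z_0}_\infty\le\bar z\ \text{ and }\
 \Bigl|\sum_{n<N}w_n\beta(\omega_n)\Bigr|>9H\sqrt{\bar zL}+32\bar aHL\Bigr)\le4e^{-L}.
\]
\end{proposition}

\begin{proof}
Condition on $\gG_0$ and assume $\norm{z_0}_\infty\le\bar z$.
Lemma~\ref{lem:duality} gives $v_n\le\bar z$ and
$\sum_nv_n^2\le3\bar zH$. If $f$ is centered and $|f|\le2H^2$, then
\eqref{eq:freedman} shows that, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:crude}
 \sum_nv_nf(\tw_n)\le H^2\sqrt{24\bar zHL}+\tfrac43\bar zH^2L\le7H^2 .
\end{equation}

\emph{The weighted variance.}
Let $\sigma^2(y)$ be the mean of $\beta^2$ at source $y$, and let
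$U(y)\in[0,H^2]$ be the variance of the discounted return from $y$.
Conditioning on the first transition gives $U=\sigma^2+\gamma^2PU$. Thus
\[
 f_1=\beta^2+\gamma^2U(x)-U(y)\qquad\text{and}\qquad f_2=\sigma^2(y)-\beta^2
\]
are centered. Assume \eqref{eq:crude} for both. By \eqref{eq:budget},
\[
 \sum_nw_n\bigl(U(X_{n+1})-\gamma^2U(X_n)\bigr)
 =(p_0-p_N)^\top U+\gamma(1-\gamma)\sum_nw_nU(X_n)\le2H^2 .
\]
Lemma~\ref{lem:exchange} for $f_1$ then gives
$\sum_nw_n\beta(\omega_n)^2\le(2+7+10)H^2$. Applying that lemma to
$\beta^2$, and then \eqref{eq:crude} to $f_2$, we obtain
\begin{equation}\label{eq:energy}
 \sum_nv_n\beta(\tw_n)^2\le24H^2,\qquad \sum_nv_n\sigma^2(X_n)\le31H^2 .
\end{equation}

\emph{The martingale.}
The sum $\sum_nv_n\beta(\tw_n)$ has increments bounded by $\bar zH$. Under
\eqref{eq:energy}, its predictable variation is at most $31\bar zH^2$.
Outside a further event of probability $2e^{-L}$, its absolute value is
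therefore at most
$H\sqrt{62\bar zL}+\frac23\bar zHL\le9H\sqrt{\bar zL}$.

\emph{The remainder.}
Apply \eqref{eq:exchange} to $\beta$. The boundary terms contribute at most
$2\bar aH$. So does the last sum, because $|\beta|\le1$ on a self-loop.
For the remaining sum, let $\Delta_n=|u_n-v_n|$ and let $\xi_n$ be the
$n$th summand in Lemma~\ref{lem:entropy}. Then
$\Delta_n^2\le\xi_n(2v_n+\Delta_n+1/N)$, which implies
$\Delta_n\le\xi_n+\sqrt{\xi_n(2v_n+1/N)}$. Cauchy--Schwarz,
$\sum_n\xi_n\le8L$, and \eqref{eq:energy} give
\[
 \sum_n\Delta_n|\beta(\tw_n)|\le8HL+\sqrt{8L}\sqrt{48H^2+H^2}\le28HL .
\]
The whole remainder is thus at most $32\bar aHL$.
\end{proof}

\section{Draining and Spreading the Reverse Mass}\label{sec:mass}

The maximum principle holds within a stage. At a stage boundary, the steps
increase in reverse time and $z$ can jump. To keep the weights small, the
mass must be small wherever the step is about to become large. The ruler
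schedule drains the mass from those states, while step decay spreads it
over many states. The draining estimate also removes the initialization.

In Sections~\ref{sec:energy} and~\ref{sec:drain}, $(X_n)_{n\ge0}$ is a chain
with kernel $P^\star$, the steps satisfy \eqref{eq:stage}, and
$L\ge\max\{1,\log(1+N)\}$. An \emph{initial pair} is a deterministic
$(X_0,p_0)$ with $p_0\ge0$ and $\norm{p_0}_1\le1$. The estimates hold for
every initial pair. They therefore apply to each stage of a stationary
trajectory, conditionally on the preceding reverse states. Call a state
\emph{active} if $a(i)>0$, and let $A$ be the set of active states.

\subsection{A quadratic energy with additive hitting cost}\label{sec:energy}
For a threshold $\theta\ge0$, define
\[
 \psi_n(i)=\frac{(z_n(i)-\theta)_+^2}{a(i)}\quad(i\in A),\qquad
 \Psi_n=\sum_{i\in A}\psi_n(i),\qquad g_n=(v_n-\theta)_+,
\]
and put $\psi_n=0$ outside $A$. We have $\Psi_0\le q_0^\top z_0\le2$.

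\begin{lemma}[Energy decay]\label{lem:decay}
On every trajectory, $\sum_{n\ge0}(g_{n+1}-g_n)^2\le2\Psi_0$.
Suppose that some $D\ge1$ satisfies
\begin{equation}\label{eq:D}
 \E\sum_{n\ge0}\frac{\psi_n(X_n)}{\mu(X_n)}\le D\Psi_0
\end{equation}
for every initial pair. If $N\ge C_1L(D+\hit)$, then
$\PB(\Psi_N>e^{-3L})\le e^{-L}$.
\end{lemma}

\begin{proof}
At step $n$, only the coordinate $x=X_n$ of $\psi_n$ changes. Write
$a=a(x)$ and $\xi_n=(g_{n+1}-g_n)^2$. If $a>0$, then \eqref{eq:duality},
$u_n\le v_{n+1}$, and convexity of the positive part give
$\psi_{n+1}(x)\le((1-a)g_n+ag_{n+1})^2/a$. Expanding the square in two ways,
\begin{align}
 \psi_{n+1}(x)&\le\psi_n(x)+g_{n+1}^2-g_n^2-(1-a)\xi_n,\label{eq:psi1}\\
 \psi_{n+1}(x)&\le2\psi_n(x)+\xi_n.\label{eq:psi2}
\end{align}
Both inequalities also hold if $a=0$, because then $g_n=0$.
By \eqref{eq:psi1}, $\Psi_n-g_n^2$ decreases by at least $\xi_n/2$ at step
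$n$. Moreover, $g_n^2=a\psi_n(x)\le\Psi_n/2$. Hence
$\sum_n\xi_n\le2\Psi_0$, and $\Psi_{n'}\le2\Psi_n$ whenever $n'\ge n$.

Now put $Z_n=\sum_i\psi_n(i)h_i(X_n)$. By \eqref{eq:psi2},
\[
 Z_{n+1}\le\sum_i\psi_n(i)h_i(X_{n+1})+\psi_n(x)h_x(X_{n+1})+\hit\xi_n .
\]
Taking expectations and using \eqref{eq:hitting} gives
$\E Z_{n+1}\le\E[Z_n-\Psi_n+2\psi_n(X_n)/\mu(X_n)+\hit\xi_n]$.
Since $Z_n\ge0$ and $Z_0\le\hit\Psi_0$, summation yields
\[
 \E\sum_{n\ge0}\Psi_n\le(3\hit+2D)\Psi_0 .
\]
For $b=\lceil12(D+\hit)\rceil$, it follows that
$\E\Psi_b\le(2/b)\E\sum_{n<b}\Psi_n\le\Psi_0/2$. The Markov property of
$(X_n,p_n)$ then gives $\E\Psi_N\le4\cdot2^{-\lfloor N/b\rfloor}$. This is
at most $e^{-4L}$ when $C_1$ is large enough, and Markov's inequality
finishes the proof.
\end{proof}

\subsection{Two consequences}\label{sec:drain}
Let $\tau$ be the first time $t\ge0$ at which the forward chain is outside
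$A$. Define the \emph{draining time} of the step function $a$ by
\begin{equation}\label{eq:F}
 F(i)=\E_i\sum_{t<\tau}\frac{\gamma^t}{a(S_t)\mu(S_t)},\qquad
 \mathsf D(a)=\max_iF(i).
\end{equation}

\begin{proposition}[Draining]\label{prop:drain}
If $N\ge C_2L(\mathsf D(a)+\hit)$, then $\sum_{i\in A}p_N(i)\le e^{-L}$
with probability at least $1-e^{-L}$.
\end{proposition}

\begin{proof}
We may assume $A\ne\emptyset$. Put $\chi=1/(a\mu)$ on $A$ and $\chi=0$
elsewhere. On $A$ we have $F-\gamma PF=\chi$, and $v_n=0$ when
$X_n\notin A$. Take $f(y,r,x)=F(y)-\gamma F(x)$, so that
$|f|\le\mathsf D(a)$. Any finite segment of the reverse chain can be
realized by conditioning a stationary trajectory on its final state.
Lemma~\ref{lem:exit} then gives
$\E[v_nf(\tw_n)\mid\gG_n]=v_n\chi(X_n)$. By \eqref{eq:budget},
$\sum_nw_nf(\omega_n)\le\mathsf D(a)\norm{p_0}_1$ on every such segment.
Lemma~\ref{lem:exchange} therefore implies
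\begin{equation}\label{eq:linear}
 \E\sum_{n\ge0}v_n\chi(X_n)\le6\,\mathsf D(a)\norm{p_0}_1 .
\end{equation}
By linearity, this holds for every nonnegative $p_0$.

Take $\theta=0$, and let $\hat z_n$ solve \eqref{eq:duality} from
$\hat z_0(i)=z_0(i)^2$. Under \eqref{eq:z}, this corresponds to
$\hat q_0=\psi_0$ and hence to an initial mass of at most $\Psi_0$.
Convexity gives $z_n(i)^2\le\hat z_n(i)$ by induction. Since
$\psi_n(X_n)/\mu(X_n)=v_n^2\chi(X_n)$, applying \eqref{eq:linear} to
$\hat z$ verifies \eqref{eq:D} with $D=6\mathsf D(a)$.
Finally, $\sum_{i\in A}1/a(i)=\sum_i\mu(i)\chi(i)\le\mathsf D(a)\le N\le e^L$.
Cauchy--Schwarz gives $(\sum_{i\in A}p_N(i))^2\le e^L\Psi_N$, and
Lemma~\ref{lem:decay} completes the proof.
\end{proof}

\begin{proposition}[Spreading]\label{prop:spread}
Let the chain be $m$-cyclic, let $a>0$ be constant, and let $k\le m$ be a
positive integer. If $N\ge C_2L(k^2/(a\mumin)+\hit)$, then
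$\norm{p_N}_\infty\le3/k$ with probability at least $1-e^{-L}$.
\end{proposition}

\begin{proof}
Take $\theta=2a/k$. The states $X_n,\dots,X_{n+k-1}$ are distinct, so
\eqref{eq:duality} gives $v_{n+l}=z_n(X_{n+l})$ for $l<k$. These $k$ numbers
sum to at most $a\norm{q_n}_1\le2a$. Hence every window of $k$ consecutive
indices contains an index at which $g$ vanishes. By Cauchy--Schwarz, each
$g_n^2$ in the window is at most $k$ times the sum of the squared increments
of $g$ within the window. Summing over disjoint windows gives
\[
 \sum_{n\ge0}g_n^2\le k^2\sum_{n\ge0}(g_{n+1}-g_n)^2\le2k^2\Psi_0 .
\]
Thus \eqref{eq:D} holds with $D=2k^2/(a\mumin)$. By Lemma~\ref{lem:decay},
with probability at least $1-e^{-L}$ we have
$\Psi_N\le e^{-3L}\le1/N\le a/k^2$. On this event,
$ap_N(i)\le z_N(i)\le\theta+a/k=3a/k$ for every $i$.
\end{proof}

\subsection{Proof of the upper bounds}
We return to the stages of Section~\ref{sec:results} and the parameters
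\eqref{eq:parameters}.

\begin{lemma}[Combining the stages]\label{lem:combine}
Let $\eta_t=a_{j(t)}(S_t)$, where $0\le a_j\le H\alpha$. Suppose that for
each $s$, with stationary probability at least $1-(J+1)e^{-L}$, every stage
begins in reverse time with $\norm z_\infty\le8\alpha$, and
$\norm{p_T}_1\le e^{-L}$. Then, for every initial law,
$\PB(\norm{V_T-V}_\infty>\varepsilon)\le\delta/2$.
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:noise} to each stage with $\bar z=8\alpha$ and
$\bar a=H\alpha$. Note that $J+1\le\min\{H,2L\}$. By \eqref{eq:error},
outside an event of stationary probability $5He^{-L}$,
\[
 |V_T(s)-V(s)|\le He^{-L}+2L\bigl(9H\sqrt{8\alpha L}+32\alpha H^2L\bigr)
 \le\frac\varepsilon{10}+\frac{51\varepsilon}{128}+\frac{\varepsilon}{256}<\varepsilon .
\]
A union bound over $s$ costs a factor $d\le1/\mumin$. Replacing the
stationary initial law by any other costs a further factor $1/\mumin$.
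The total is at most $5He^{-L}/\mumin^2\le\delta/2$.
\end{proof}

\begin{proposition}[Steps defined by levels]\label{prop:levels}
Given $\ell:\gS\to\{0,\dots,J\}$, let $a_j(i)$ equal $K\alpha$, $\alpha$, or
$0$ according as $\ell(i)<j$, $\ell(i)=j$, or $\ell(i)>j$. If
$N\ge C_2L(\max_j\mathsf D(a_j)+\hit)$, then TD learning with
$\eta_t=a_{j(t)}(S_t)$ satisfies
$\PB(\norm{V_T-V}_\infty>\varepsilon)\le\delta/2$ for every initial law.
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:drain} to every stage, and assume that all
$J+1$ conclusions hold. When stage $j\ge1$ begins in reverse time, the
states with step $K\alpha$ are exactly those that were active in stage
$j-1$. Their mass is at most $e^{-L}\le1/K$. All other states, and all
states in stage $0$, have step at most $\alpha$. Thus each stage begins with
$\norm z_\infty\le2\alpha$. Every state is active in stage $J$, so
$\norm{p_T}_1\le e^{-L}$. Lemma~\ref{lem:combine} applies.
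\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ruler}]
It suffices to treat a deterministic initial state. Shift the phase map so
that this state has phase zero. Then $\ph(S_t)=t\bmod m$, and
\eqref{eq:ruler} is the rule of Proposition~\ref{prop:levels}, with
$\ell(i)$ the largest $\ell\le J$ such that $2^\ell$ divides $\ph(i)$.

For $j<J$, the inactive phases are the multiples of $2^{j+1}$, including
zero. Before reaching one, the chain visits fewer than $K$ phases, of which
at most one has level $j$. Hence $\mathsf D(a_j)\le2/(\alpha\mumin)$.
For $j=J$, any $K\le m$ consecutive times contain at most two phases of
level $J$. The discounted number of such times is at most
$2/(1-\gamma^K)\le4H/K$, by \eqref{eq:Hm}. The other times contribute at
most $H/(K\alpha\mumin)$ to \eqref{eq:F}. Therefore
$\mathsf D(a_j)\le5H/(K\alpha\mumin)$ for all $j$, and
Proposition~\ref{prop:levels} applies when $C_0\ge5C_2$.
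\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
In stage $j<J$, apply Proposition~\ref{prop:spread} with $a=2^j\alpha$ and
$k=2^{j+1}\le m$. Its length condition follows from \eqref{eq:length},
because $k^2/a\le2K/\alpha\le2H/(K\alpha)$. The next stage then begins with
$\norm z_\infty\le2\cdot2^{j+1}\alpha\cdot3/k=6\alpha$. Stage $0$ begins
with $\norm z_\infty\le2\alpha$. In stage $J$, every state is active and the
draining time is at most $H/(K\alpha\mumin)$.
Proposition~\ref{prop:drain} gives $\norm{p_T}_1\le e^{-L}$, and
Lemma~\ref{lem:combine} applies.
\end{proof}

\section{Extension to General Chains}\label{sec:extension}

Proposition~\ref{prop:levels} does not assume periodicity. On a general
chain we can draw the levels at random. The resulting rate depends on the
diagonal of the successor representation $G=(I-\gamma P)^{-1}$ through
\[
 \ret=\max_{i\in\gS}\frac{G(i,i)}{\mu(i)}.
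\]
For an $m$-cyclic chain, including the case $m=1$,
\begin{equation}\label{eq:g}
 \ret\le\min\{H_m/\mumin,\ H+\hit\}.
\end{equation}
The first bound follows from $G(i,i)\le H_m$. For the second, let
$G^\star=(I-\gamma P^\star)^{-1}$, which has the same diagonal as $G$.
Apply $G^\star$ to \eqref{eq:hitting}, and use
$G^\star(P^\star-I)=(1-\gamma)G^\star P^\star-I$. At the state $i$ this
gives $G(i,i)/\mu(i)=H+(1-\gamma)(G^\star P^\star h_i)(i)\le H+\hit$.

\begin{theorem}[Random levels on an arbitrary chain]\label{thm:general}
Let $K=2^J$ be the largest power of two not exceeding $H$. Draw the levels
$\ell(i)\in\{0,\dots,J\}$ independently of one another and of the data, with
$\PB(\ell(i)\ge j)=2^{-j}$ for $j\le J$. Use the steps of
Proposition~\ref{prop:levels}. If $N\ge C_0L(L\ret/\alpha+\hit)$, then
$\norm{V_T-V}_\infty\le\varepsilon$ with probability at least $1-\delta$,
for every initial law. It therefore suffices to observe
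\[
 \tO\left(\frac{\ret H^2}{\varepsilon^2}+\hit\right)\quad\text{transitions.}
\]
\end{theorem}

\begin{proof}
Fix a stage $j$ and a state $s$. Run an auxiliary chain from $s$ for an
independent geometric number $\zeta\ge1$ of visits, with mean $H$. Let
$\mathcal R$ be the set of states that it visits before meeting a level
greater than $j$. Let $Z$ count the states of level $j$ in $\mathcal R$.
From its first visit to $i$ onward, the chain visits $i$ an expected
$G(i,i)$ times. The function $F$ in \eqref{eq:F} for $a_j$ therefore obeys
\[
 F(s)\le\ret\,\E\Bigl[\sum_{i\in\mathcal R}\frac1{a_j(i)}\Bigm|\ell\Bigr]
 \le\frac\ret\alpha\Bigl(\frac HK+\E[Z\mid\ell]\Bigr).
\]
To bound $Z$, fix the auxiliary path and reveal the levels in order of first
visit. If $j<J$, each state of level at least $j$ has level greater than $j$
with probability $1/2$. Thus $\PB(Z\ge k)\le2^{-k}$ and $\E(5/4)^Z\le3$.
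If $j=J$, each new state has level $J$ with probability $1/K\le2/H$, so
\[
 \E(5/4)^Z\le\E\Bigl(1+\frac1{2H}\Bigr)^\zeta
 =\frac{(1+1/(2H))/H}{1-\gamma(1+1/(2H))}\le3 .
\]
Jensen's and Markov's inequalities give
$\PB(\E[Z\mid\ell]>5L)\le3e^{-L}$. Take a union bound over $s$ and $j$.
Outside an event of probability $3dHe^{-L}\le\delta/2$, we have
$\max_j\mathsf D(a_j)\le7L\ret/\alpha$. Now condition on the levels and
apply Proposition~\ref{prop:levels}.
\end{proof}

By \eqref{eq:g}, this bound is never worse than \eqref{eq:known} or
\eqref{eq:new}, up to logarithms. It also helps on chains without a long
period. For example, simple random walk on a square two-dimensional torus
with $d\ge H$ states has $\hit=O(d\log d)$ \citep{levin2017}.
Theorem~\ref{thm:general} gives $\tO(dH^2/\varepsilon^2)$ transitions,
whereas \eqref{eq:known} gives $\tO(dH^3/\varepsilon^2)$.

\section{Lower Bounds and the Scope of Optimality}\label{sec:lower}

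Let $\mathcal C$ be the class of models from Section~\ref{sec:setup}, with
any finite state space and initial law, that are $m$-cyclic and satisfy
$\mumin\ge p$ and $\hit\le\mathsf h$. Throughout this section,
\begin{equation}\label{eq:range}
 H\ge10^5,\qquad 0<\varepsilon\le1,\qquad
 \frac1{4p}\ge\max\Bigl\{m,\ H\log\frac H\varepsilon\Bigr\},\qquad
 \mathsf h\ge\frac{2H_m}p .
\end{equation}
An estimator is \emph{$\varepsilon$-accurate} if, on every model in
$\mathcal C$, its sup-norm error is at most $\varepsilon$ with probability
at least $0.95$. A deterministic sequence $(\eta_t)_{t<T}$ in $[0,1]$ is
$\varepsilon$-accurate if the iterate $V_T$ started from $V_0=0$ is.
Estimators and sequences may depend on all parameters of the class.

\subsection{The minimax lower bound}
The following argument adapts the two-point constructions of
\citet{peng2026td} to cyclic chains.

\begin{theorem}[Minimax lower bound]\label{thm:minimax}
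Every $\varepsilon$-accurate estimator, possibly randomized, based on $T$
transitions has $T\ge c\,(H_mH^2/(p\varepsilon^2)+\mathsf h)$.
\end{theorem}

\begin{proof}
Take $\gS=\{0,1\}\times\{0,\dots,m-1\}$, with a lane and a phase, and start
at $(0,0)$. The lane can change only on leaving phase zero. It changes from
$0$ to $1$ with probability $\lambda$ and from $1$ to $0$ with probability
$\theta$, where $0<\lambda\le\theta\le1/(2H_m)$. The reward is the lane of
the successor. Observed once per period, the lane is a reversible two-state
chain with second eigenvalue $\kappa=1-\lambda-\theta\ge0$. Therefore
\[
 \mumin=\frac{\lambda}{m(\lambda+\theta)},\qquad
 \hit\le m+\frac m\lambda\le\frac{2m}\lambda,\qquad
 V(1,0)-V(0,0)=\frac H{H_m}\cdot\frac{\kappa}{1-\gamma^m\kappa}.
\]
Since $1-\gamma^m\kappa\le2/H_m$, the last expression is at least
$H\kappa/2$, and its derivative in $\kappa$ is at least $HH_m/4$.

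\emph{The statistical term.}
Set $\lambda=mp/H_m$. Compare $\theta_0=1/(4H_m)$ with
$\theta_1=\theta_0+\Delta$, where $\Delta=20\varepsilon/(HH_m)$. Both models
lie in $\mathcal C$. Their contrasts $V(1,0)-V(0,0)$ differ by at least
$5\varepsilon$, so their value functions are more than $2\varepsilon$ apart.
Only transitions out of $(1,0)$ distinguish the models. Each contributes
relative entropy at most
$\Delta^2/(\theta_1(1-\theta_1))\le8H_m\Delta^2$. Their expected number is
at most $(T/m)\lambda/\theta_0=4pT$. Accuracy forces total variation
distance at least $0.9$ between the two laws of the data. Pinsker's
inequality then gives $1\le32pTH_m\Delta^2$, that is,
$T\ge H_mH^2/(12800p\varepsilon^2)$.

\emph{The coverage term.}
Set $\lambda=\theta=2m/\mathsf h\le1/(4H_m)$, and compare the rewards above
with zero rewards. Both models lie in $\mathcal C$, and their values differ
by at least $H/4>2\varepsilon$. Their data coincide on the event that the
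chain stays in lane $0$. The probability of this event is thus at most the
sum $0.1$ of the two failure probabilities. It is also at least
$1-\lambda(T/m+1)\ge3/4-2T/\mathsf h$. Hence $T\ge\mathsf h/4$.
\end{proof}

\subsection{What an accurate sequence must do on a cycle}
Let $M$ be the smallest multiple of $m$ with $M\ge1/(4p)$, and put
$B=\lceil H\rceil$. By \eqref{eq:range},
\[
 2B<M\le\frac1{2p},\qquad \gamma^M\le\frac\varepsilon H,\qquad
 \frac14\le\gamma^B\le\frac1e .
\]
Consider a particle on $\mathbb Z_M$, started at position $s$ and time $t$,
that scans the times $t-1,t-2,\dots,0$. At a time $\tau$ congruent to its
position modulo $M$, it advances one position with probability $\eta_\tau$.
Let $\tau_k$ be the time of its $k$th jump, with $\tau_k=-\infty$ if there
is none. For $\tau\ge0$, write $\pi^{t,s}_k(\tau)=\PB(\tau_k=\tau)$.

\begin{lemma}[Jump times must be spread out]\label{lem:cycle}
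Let $\varepsilon'\ge\varepsilon$, and suppose that $(\eta_\tau)_{\tau<t}$ is
$\varepsilon'$-accurate. For every $s\in\mathbb Z_M$ and $1\le k\le B$,
\[
 \PB(\tau_B=-\infty)\le\frac{4\varepsilon'}H,\qquad
 \norm{\pi_k^{t,s}}_2\le\frac{96\varepsilon'}H .
\]
\end{lemma}

\begin{proof}
Along any trajectory, \eqref{eq:weights} describes a particle that, when at
the source of a transition, jumps to its successor with probability equal to
the step size. Given the trajectory, $\norm{p_t}_1$ is the mean of $\gamma$
raised to the number of jumps. The weight of a sample is
$\sum_{l\ge1}\gamma^{l-1}\PB(\text{the $l$th jump uses that sample})$.

First take the deterministic cycle $S_\tau=\tau\bmod M$ with reward one.
It belongs to $\mathcal C$, and by \eqref{eq:error} the error at $s$ is
$H\norm{p_t}_1\ge H\gamma^B\PB(\tau_B=-\infty)$. This proves the first
bound.

Next put a fork at position $i=s+k-1$. Duplicate the positions
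$i+1,\dots,i+B$ to form two lanes. At $i$, choose a lane by a fair coin.
Pay reward one on leaving each state of the first lane, and zero elsewhere.
Start at position $0$. This chain has period $M$, $\mumin=1/(2M)\ge p$, and
$\hit\le3M\le\mathsf h$, so it belongs to $\mathcal C$. Its innovation
vanishes except at the fork. At a fork time $\tau$ it equals $b\xi_\tau$,
where the $\xi_\tau$ are independent signs and
$b=\gamma H(1-\gamma^B)/2\in[H/4,H/2]$.

The same chain with reward identically one has error $H\norm{p_t}_1$ at
$s$, which bounds the initialization term in \eqref{eq:error}. Accuracy on
both models shows that the noise term of the fork model has absolute value
at most $2\varepsilon'$ with probability at least $0.9$.

The particle leaves the fork at jumps $k,k+M,k+2M,\dots$. The positions
$s,\dots,i$ are not duplicated, so the $k$th jump time has law
$\pi=\pi_k^{t,s}$ on every trajectory. The later jumps contribute at most
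$b\gamma^M/(1-\gamma^M)\le\varepsilon$ to the noise. Hence, with probability
at least $0.9$,
\[
 \gamma^{k-1}b\,\Bigl|\sum_\tau\pi(\tau)\xi_\tau\Bigr|\le3\varepsilon'.
\]
The fourth moment of this sum of signs is at most $3\norm\pi_2^4$. By the
Paley--Zygmund inequality, its absolute value is at least $\norm\pi_2/2$
with probability at least $3/16>0.1$. The two events intersect, and
$\gamma^{k-1}b\ge H/16$ gives the second bound.
\end{proof}

\subsection{Lower bounds for classes of step sizes}

\begin{theorem}[The cost of restricting the steps]\label{thm:schedules}
Let $(\eta_t)_{t<T}$ be $\varepsilon$-accurate.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\sum_t|\eta_{t+1}-\eta_t|\le\sqrt H$, and in particular if the
sequence is monotone, then $T\ge cH^{5/2}/(p\varepsilon^2)$.
\item If the sequence is constant, then $T\ge cH^3/(p\varepsilon^2)$.
\item Call the sequence \emph{time-uniform} if its first $t$ terms are
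$\varepsilon\sqrt{T/t}$-accurate for every integer $t\in[T/H,T]$. In that
case, $T\ge cH^3/(p\varepsilon^2\log H)$, whether or not it is monotone.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $n=H^2/(96\varepsilon)^2$, so that $n\ge8H$. Start the particle at time
$T$ and position $s=T\bmod M$, and write $\pi_k=\pi_k^{T,s}$.
Lemma~\ref{lem:cycle} gives
\begin{equation}\label{eq:necessary}
 \PB(\tau_B\ge0)\ge\frac34,\qquad \norm{\pi_k}_2^2\le\frac1n\quad(1\le k\le B).
\end{equation}
Set $\eta_t=0$ for $t<0$. For $1\le r\le Q:=\lceil T/M\rceil$, call
$[T-rM,T-(r-1)M)$ the $r$th lap. Until its $B$th jump, the particle has
exactly one opportunity to jump in each lap. If it has made $k$ jumps, the
opportunity in lap $r$ is at time $T-rM+k$. Since $T\ge(Q-1)/(4p)$, parts
(i) and (ii) reduce to lower bounds on $Q$.

\emph{Part (i).}
Stop the particle after $B$ jumps. Let $C_r$ count its jumps in the first
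$r$ laps, and let $A_r$ be the sum of its conditional jump probabilities in
these laps. Then $C_r-A_r$ is a martingale, and
$\E(C_Q-A_Q)^2\le\E A_Q=\E C_Q\le B$. Doob's inequality gives
$\max_r|C_r-A_r|\le2\sqrt B$ with probability at least $3/4$.

Let $\Lambda_r$ be the sum, over the first $r$ laps, of the smallest step in
each lap. This number is deterministic. Up to and including the lap of the
$B$th jump, the variation assumption gives
$0\le A_r-\Lambda_r\le\sqrt H+1\le2\sqrt B$. Thus, with probability at least
$1/2$, the particle makes $B$ jumps and, for each $k\le B$, the lap $r$ of
its $k$th jump satisfies $|k-\Lambda_r|\le4\sqrt B$.

At most $9Q\sqrt B$ pairs $(k,r)$ satisfy this inequality, and each pair
specifies a single entry of $\pi_k$. We have just shown that these entries
sum to at least $B/2$. By Cauchy--Schwarz and \eqref{eq:necessary},
\[
 \frac{B^2}4\le9Q\sqrt B\,\sum_{k\le B}\norm{\pi_k}_2^2\le\frac{9QB^{3/2}}n .
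\]
Hence $Q\ge n\sqrt B/36$.

\emph{Part (ii).}
Let $\eta$ be the step. Then $Q\eta\ge\E C_Q\ge3B/4$. The particle declines
its first $\lceil2/\eta\rceil$ opportunities at nonnegative times, if it has
that many, with probability at most $e^{-2}$. Together with
\eqref{eq:necessary}, this shows that $\pi_1$ puts mass at least $1/2$ on at
most $3/\eta$ times. Cauchy--Schwarz gives $1/4\le3/(\eta n)$. Therefore
$Q\ge nB/16$.

\emph{Part (iii).}
Put $\lambda=T/(Mn)$. The vector $\pi_1$ has at most $T/M+1$ nonzero
entries, so \eqref{eq:necessary} gives $9/16\le\lambda+1/n$. Thus
$\kappa:=1/(8\lambda)\le1/4$. Consider a particle started at any position
and at any integer time $t\in[T/H,T]$. Lemma~\ref{lem:cycle}, with
$\varepsilon'=\varepsilon\sqrt{T/t}$, shows that its first jump satisfies
\[
 \PB\bigl(\tau_1\ge(1-\kappa)t\bigr)^2
 \le\Bigl(\frac{\kappa t}M+1\Bigr)\frac T{nt}
 \le\kappa\lambda+\frac Hn\le\frac14 .
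\]
Return to the particle started at $\tau_0=T$. By the Markov property,
whenever $\tau_{k-1}\ge T/H$, we have $\tau_k<(1-\kappa)\tau_{k-1}$ with
conditional probability at least $1/2$. At most $1+\kappa^{-1}\log H$ such
contractions can start from times in $[T/H,T]$. The expected number of
indices $k$ with $\tau_{k-1}\ge T/H$ is therefore at most
$2+16\lambda\log H$. Markov's inequality and \eqref{eq:necessary} now give
\[
 \frac34\le\PB(\tau_B\ge T/H)+\PB(0\le\tau_B<T/H)
 \le\frac{2+16\lambda\log H}{H}+\sqrt{\frac\lambda H+\frac1n}.
\]
The last term uses Cauchy--Schwarz over the at most $T/(HM)+1$ possible
jump times below $T/H$. The displayed inequality fails if
$\lambda\le H/(64\log H)$. Hence $T\ge MnH/(64\log H)$.
\end{proof}

\begin{corollary}[Optimal transition counts]\label{cor:rates}
Under \eqref{eq:range}, the least $T$ that permits $\varepsilon$-accuracy is
\[
 \widetilde\Theta\left(\frac{H^3}{k\,p\,\varepsilon^2}+\mathsf h\right),
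\]
where $k=\min\{m,H\}$ for arbitrary estimators and for TD learning with
deterministic steps, $k=\min\{m,\sqrt H\}$ for nonincreasing steps, and
$k=1$ for constant steps.
\end{corollary}

\begin{proof}
For the upper bounds, use Theorems~\ref{thm:ruler} and~\ref{thm:monotone}
with $\delta=0.05$, choosing $N$ and $L$ from $p$ and $\mathsf h$. The
constant-step bound is their case $m=1$. For the lower bounds, take the
larger of Theorem~\ref{thm:minimax} and the relevant part of
Theorem~\ref{thm:schedules}, and use \eqref{eq:Hm}.
\end{proof}

\begin{remark}[Reach of the lower bounds]
Part (i) covers warm-up, cosine decay, and any sequence with at most
$\sqrt H$ monotone pieces. Knowing the exact period does not avoid it.
If $m\ge H\log(H/\varepsilon)$ and $p=1/(4m)$, the hard chains have period
exactly $m$ and at most two states per phase. Part (iii) is matched, up to
logarithms, by the decreasing schedule of
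\citet[Theorems~3.4 and~8.3]{peng2026td} when $\varepsilon\le H^{-1/2}$ and
$\mathsf h\le H^2/(p\varepsilon^2)$.
\end{remark}

\section{Discussion}

A period $m$ lowers the statistical cost of policy evaluation by the factor
$\min\{m,H\}$. The last iterate of TD learning can collect all of this gain,
with the same additive hitting time as in \eqref{eq:known}. Up to
$m\approx\sqrt H$, it suffices to decay the steps toward a known terminal
time. Beyond that point, the steps must oscillate.

Our results have two main limitations. The upper bounds are on-policy:
importance weights break the recursion \eqref{eq:duality}, and we do not
determine the off-policy rates. Theorem~\ref{thm:schedules} concerns the
last iterate with deterministic steps. It does not restrict averaged
iterates or data-dependent steps, which are subject only to
Theorem~\ref{thm:minimax}.

\appendix
\section{The Stationary Law of the Last Exits}\label{app:exit}

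\begin{proof}[Proof of Lemma~\ref{lem:exit}]
A configuration $\varrho$ assigns to each state $i$ a transition with source
$i$. Let $\varrho_t$ be the configuration of last exits at forward time $t$.
The pair $(S_t,\varrho_t)$ is a Markov chain whose step has two parts.
First, the entry at the current state $x$ is redrawn from
$\mathcal P(\cdot\mid x)$. Then the state moves to the successor recorded in
that entry.

Let $\Pi$ be the law under which the entries are independent, with entry $i$
drawn from $\mathcal P(\cdot\mid i)$. Let $\mathcal T_x$ be the set of
configurations in which following successors from any $i\ne x$ leads to $x$.
Define
\[
 \nu(x,\mathrm d\varrho)\ \propto\ \ind\{\varrho\in\mathcal T_x\}\,\Pi(\mathrm d\varrho).
\]
By irreducibility, this measure is nonzero and can be normalized.

The event $\mathcal T_x$ does not involve the entry at $x$, so redrawing
that entry preserves $\nu$. For a fixed $\varrho$, the set
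$\{x:\varrho\in\mathcal T_x\}$ is either empty or the unique cycle of the
successor map. Moving to the successor permutes this cycle, so it also
preserves $\nu$. Thus $\nu$ is stationary. Its state marginal is stationary
for $P$ and therefore equals $\mu$.

Draw $(S_0,\varrho_0)$ from $\nu$. This defines the auxiliary transitions
without changing the law of the stationary trajectory. At each time $t$,
the pair $(S_t,\varrho_t)$ has law $\nu$. Given $S_t=x$ and the entries away
from $x$, the entry $\varrho_t(x)$ therefore has law
$\mathcal P(\cdot\mid x)$. Given $S_t$, the transitions at times
$t,t+1,\dots$ are independent of $\varrho_t$. Conditioning on them as well
leaves this law unchanged, which proves the lemma.
\end{proof}

\end{document}
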